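\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Leakage First, Fidelity Later: Approximate Equilibria for a Single Data Exchange under Competitive Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under competitive privacy, two agents with correlated Gaussian measurements can improve each other's state estimates (in mean-squared error) at the cost of leaking their own states (in mutual information). A single exchange is a prisoners' dilemma. This paper asks whether the leakage must be incurred when the fidelity is delivered, and shows that nearly all of it can be incurred in advance. The agents exchange one batch of $n$ samples in a fixed number $T\geq2$ of rounds. Strategies are pure, each encoder acts on its owner's measurements, and the chosen encoders are observed. For every agreement on the distortion-leakage boundary that both agents strictly prefer to silence, the least possible gain from reneging is asymptotic to $c\,n^{-(T-1)/2}(\log n)^{-(T-2)/2}$ per sample, with an explicit constant $c$. No exchange of non-vanishing size achieves a smaller order. The gain over the whole batch is thus of order $n$ with one round and $\sqrt n$ with two, and it tends to zero with three.
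\end{abstract}

\section{Introduction}

Neighboring operators of a power grid measure overlapping parts of one physical system. Each could estimate its own state better with the other's measurements, and each loses privacy by handing over its own. Sankar et al.\ \cite{skt} called this conflict \emph{competitive privacy}. For two agents with Gaussian states, they found the least information leakage at which one agent can bring the other's distortion down to a given level.

Belmega, Sankar and Poor \cite{bsp} studied this tradeoff as a game. Sharing brings the sender nothing but a cost, so rational agents stay silent if they meet once, or a known number of times. Cooperation is recovered in \cite{bsp} through a central controller, through prices, or through indefinite repetition.

In that game, one action fixes both the sender's leakage and the receiver's distortion. We ask whether the two have to move together. \emph{Can an agent incur the leakage now and deliver the fidelity later, and how much can it then still gain by reneging?}

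The two can be separated almost completely. The sender hides its description in a list of decoys. The list is too long for the receiver to single out the true entry reliably from its own measurements. It is short enough, however, that someone who also knew the sender's state could do so. The list therefore allows guesses of that state to be tested, and it carries nearly all of the mutual information. The position of the true entry, which we call the \emph{key}, is then valuable to the receiver and almost free for the sender.

Our first result prices this key. For messages on the distortion-leakage boundary, a key that delivers a fixed share $w\in(0,1)$ of the error reduction must leak about $\sqrt{nv}\,\Psi(w)$ nats, and decoy lists attain this bound. Here $v$ is a Gaussian channel dispersion and $\Psi$ is explicit. The formula also holds for polynomially small $w$.

Our main result concerns the exchange of one batch in $T$ rounds. We keep three assumptions of \cite{bsp}: strategies are pure, an agent encodes only its own measurements, and sharing policies are observed. For each boundary agreement that both agents strictly prefer to silence and each fixed $T$, we find the exact asymptotics of the least $\varepsilon$ for which the agreement is an $\varepsilon$-subgame perfect outcome. Two rounds make the per-sample gain from reneging vanish. Three rounds are necessary and sufficient for the \emph{total} gain to vanish, although the total leakage grows linearly in $n$. We also show that leaving the boundary cannot improve the order of $\varepsilon$ for any exchange of non-vanishing size.

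Several earlier ideas enter the argument. Schieler and Cuff \cite{sc} showed that a very short key can keep an eavesdropper's distortion maximal, and that a little side information destroys this protection. Our receiver has a correlated measurement of every sample, which is what raises the price of the key to order $\sqrt n$. The abrupt fall of the estimation error for codebook-like priors is well known \cite{mgs,nwz}; see \cite{dytso} for finite-length bounds. The dispersion is that of \cite{ppv}, and second-order equivocation is studied in \cite{ht}. Hiding data among decoys is used in \cite{js}, and releasing keys gradually goes back to \cite{blum}. Approximate equilibria as an escape from backward induction are due to Radner \cite{radner}, and exchange by installments is analyzed in \cite{sandholm}. In our model, a fixed number of ordinary installments leaves $\varepsilon$ bounded away from zero (Remark~\ref{rem:install}). Multi-round privacy mechanisms are studied without incentives in \cite{ms}, while recent mechanisms for competitors, such as \cite{cgl}, rely on a contract or a trusted party. To our knowledge, the timing of leakage relative to fidelity has not been used as an incentive before.

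Section~\ref{sec:model} presents the model. Section~\ref{sec:key} separates leakage from fidelity, and Section~\ref{sec:game} analyzes the resulting game. Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}

Agent $j\in\{1,2\}$ has a state $X_j\in\mathbb{R}^n$ and observes $Y_j\in\mathbb{R}^n$:
\begin{equation}
Y_1=X_1+\alpha_1X_2+Z_1,\quad Y_2=\alpha_2X_1+X_2+Z_2 .
\end{equation}
All entries of the states and noises are independent zero-mean Gaussians. The states have unit variance, $Z_j$ has variance $\sigma_j^2>0$, and $\alpha_j>0$. Throughout, $i$ is the agent other than $j$ and logarithms are natural. We write $\Var$ for a per-sample variance and $\mmse$ for a minimum mean-squared error summed over the $n$ samples. Let $r\in(0,1)$ be the correlation coefficient of the two measurements, let $\gamma=r^2/(1-r^2)$, and put
\begin{align*}
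a_j&=1-\Var(X_j|Y_1,Y_2)/\Var(X_j|Y_i),\\
b_j&=1-\Var(X_j|Y_1,Y_2)/\Var(X_j|Y_j).
\end{align*}
We assume that $\alpha_1\alpha_2\neq1+\sigma_j^2$ for both $j$. Equivalently, $a_1,a_2\in(0,1)$, so that neither agent can share for free.

A \emph{message} $M$ of agent $j$ is a measurable function of $Y_j$ and a private random seed, with values in a standard Borel space. As in the game of \cite{bsp}, its length is not charged. Its \emph{level} and its \emph{leakage} are
\begin{align*}
p(M)&=1-\mmse(Y_j|M,Y_i)/\mmse(Y_j|Y_i),\\
\Lambda(M)&=\tfrac1n I(X_j;M|Y_i).
\end{align*}
Each state is a linear function of $(Y_1,Y_2)$ plus independent noise. The receiver's distortion is therefore $D_i=D_{\max,i}(1-b_ip(M))$, where $D_{\max,i}=\Var(X_i|Y_i)$. With no mandatory minimum of sharing, the payoff of \cite{bsp} is, up to an additive constant,
\begin{equation}\label{eq:payoff}
u_j=G_j(p(M_i))-\Lambda(M_j),
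\end{equation}
where $G_j(p)=-\frac{q_j}{2}\log(1-b_jp)$ and $q_j>0$ is the weight on fidelity. Mutual silence gives payoff zero.

A \emph{Gaussian description} of level $p\in(0,1]$ is a standard Gaussian vector $U$ such that the pairs $(U_k,Y_{j,k})$ are i.i.d.\ and jointly Gaussian, with squared correlation $p(1+\gamma)/(1+\gamma p)$. In our notation, the distortion-leakage tradeoff reads as follows.

\begin{theorem}[\cite{skt}]\label{th:dl}
Every message of agent $j$ satisfies $\Lambda(M)\geq\ell_j(p(M))$, where $\ell_j(p)=-\frac12\log(1-a_jp)$. A Gaussian description of level $p$ has $p(U)=p$ and attains equality.
\end{theorem}

We call a message \emph{efficient} if it attains equality. Appendix~\ref{app:rigid} identifies all such messages.

\begin{lemma}\label{lem:rigid}
A message of level $p>0$ is efficient if and only if it determines a Gaussian description $U$ of level $p$ and is independent of $Y_j$ given $U$.
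\end{lemma}

We write $f\sim g$ if $f/g\to1$ as $n\to\infty$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the messages, and that may change from line to line.

\section{Separating leakage from fidelity}\label{sec:key}

Suppose that agent $j$ sends a message $M$ and later a key $K$. We compare the \emph{residual leakage} and the \emph{withheld level},
\[
\lambda=\Lambda(M,K)-\Lambda(M),\qquad d=p(M,K)-p(M).
\]
The \emph{withheld share} is $d/p(M,K)$.

Let $Y$ be $Y_j$ scaled to unit variance, and let $S_x=\sqrt x\,Y+N$, with $N$ independent standard Gaussian noise. The measurement $Y_i$ is equivalent to $S_\gamma$. The pair $(X_j,Y_i)$ has a sufficient statistic for $Y$ equivalent to $S_{\gamma'}$, where $(1+\gamma)/(1+\gamma')=1-a_j$. Hence
\[
n\lambda=I(K;S_{\gamma'}|M)-I(K;S_\gamma|M).
\]
We have $I(K;S_x|M)=I(Y;S_x|M)-I(Y;S_x|M,K)$. The I-MMSE relation $\frac{d}{dx}I(Y;S_x|M)=\frac12\mmse(Y|M,S_x)$ \cite{gsv} then gives
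\begin{equation}\label{eq:area}
\lambda=\frac1{2n}\int_\gamma^{\gamma'}\Delta(x)\,dx,\qquad d=\frac{1+\gamma}{n}\Delta(\gamma),
\end{equation}
where $\Delta(x)=\mmse(Y|M,S_x)-\mmse(Y|M,K,S_x)\geq0$.

The sender thus pays for the area under $\Delta$, while the receiver benefits from its height at one endpoint. A good key makes $\Delta$ a thin spike.

\subsection{Efficient messages}

Fix a level $p$ and a Gaussian description $U$ of that level. The measurement $Y_i$ is equivalent to $\sqrt s\,U+N$ with $s=\gamma p$. Let $Q$ be the standard Gaussian tail function, and define
\[
v(s)=\frac{s(s+2)}{2(1+s)^2},\qquad \Psi(w)=\int_{Q^{-1}(w)}^\infty Q(x)\,dx .
\]
The function $\Psi$ is continuous and increasing on $(0,1)$, and
\begin{equation}\label{eq:psi}
\Psi(w)\big/\big(w/\sqrt{2\log(1/w)}\big)\to1\quad\text{as }w\to0 .
\end{equation}

\begin{definition}\label{def:list}
Let $R=\min\{\lfloor\|U\|^2\rfloor,2n\}$, and let $k(z)$ be the integer part of
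\[
\frac1{\log2}\left[\frac n2\log(1+s)+\frac{s(R-n)}{2(1+s)}-z\sqrt{nv(s)}\right].
\]
The \emph{decoy list} with margin $z$ is the message consisting of $R$ and $2^{k(z)}$ vectors. The vector at a uniformly random position $J$ is $U$. The others are independent draws from the law of $U$ given $R$. The key is $J$.
\end{definition}

Since $\log(1+s)>s/(1+s)$, we have $0\leq k(z)\leq Cn$ for large $n$ whenever $|z|\leq\log n$. By Lemma~\ref{lem:rigid}, the list and its key together form an efficient message.

\begin{theorem}\label{th:key}
Fix $p\in(0,1]$. Let $w_n$ converge to a limit in $[0,1)$, with $w_n\geq n^{-C}$. Among all efficient pairs $(M,K)$ of level $p$ that withhold a share of at least $w_n$, the infimum of the residual leakage is
\[
(1+o(1))\sqrt{v(\gamma p)/n}\;\Psi(w_n).
\]
Decoy lists attain this asymptotic value.
\end{theorem}

The proof is given in Appendix~\ref{app:key}. The parameter $a_j$ does not appear in the result. The sensitivity of the sender's data determines the cost of the list, but to leading order it has no effect on the cost of the key.

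\subsection{Arbitrary messages}

A sender might leak more than necessary in total in order to obtain a cheaper key. The next bounds, proved in Appendix~\ref{app:any}, limit what this can achieve.

\begin{theorem}\label{th:any}
Fix $A>0$. There are $c,C>0$ such that, for all large $n$, every pair $(M,K)$ satisfies
\[
\lambda\geq\frac{c\,d^2}{\sqrt n}\qquad\text{and}\qquad d\leq C\sqrt{n\log n}\;\lambda+n^{-A}.
\]
\end{theorem}

\section{Exchanging one batch in several rounds}\label{sec:game}

\subsection{Strategies, payoffs and equilibria}

\begin{definition}
In the game $\mathcal G(n,T)$, one batch of measurements is drawn. In each of $T$ rounds, both agents simultaneously choose an encoder and send its output. An encoder of agent $j$ maps $Y_j$ and its seed to a message; a constant encoder is \emph{silence}. The chosen encoders are observed after each round. A pure strategy chooses each encoder as a function of the encoders used earlier. Payoffs are given by \eqref{eq:payoff}, where $M_j$ is the whole string sent by agent $j$.
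\end{definition}

A strategy profile is an \emph{$\varepsilon$-Nash equilibrium} if no unilateral deviation gains more than $\varepsilon$. It is \emph{$\varepsilon$-subgame perfect} if this holds after every history.

Along a path of play, let $p_{j,t}$ be the level of agent $j$'s first $t$ messages. Let $\lambda_{j,t}$ be the residual leakage of its messages in rounds $t,\dots,T$, given the earlier ones.

\begin{lemma}\label{lem:ic}
A path is the outcome of an $\varepsilon$-Nash equilibrium if and only if, for all $j$ and $t$,
\begin{equation}\label{eq:ic}
\lambda_{j,t}\leq\varepsilon+G_j(p_{i,T})-G_j(p_{i,t}).
\end{equation}
It is then also the outcome of an $\varepsilon$-subgame perfect equilibrium.
\end{lemma}

\begin{proof}
By staying silent from round $t$ on, agent $j$ saves $\lambda_{j,t}$ and still receives the other's first $t$ messages. This proves necessity.

For sufficiency, let both agents follow the path until someone departs from it, and stay silent afterwards. Silence is a best response to permanent silence, since further messages cannot reduce leakage. An agent who first departs in round $t$ saves at most $\lambda_{j,t}$ and receives level exactly $p_{i,t}$. By \eqref{eq:ic}, it gains at most $\varepsilon$.
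\end{proof}

\begin{remark}\label{rem:install}
Suppose that the data are sent in ordinary installments, so that every initial string of messages is efficient. Then $\lambda_{i,t+1}\geq\frac{a_i}2(p_{i,T}-p_{i,t})$, and \eqref{eq:ic} gives $\lambda_{j,t}\leq\varepsilon+C\lambda_{i,t+1}$. Hence $\Lambda(M_j)\leq\varepsilon(1+C+\dots+C^{T-1})$. For a fixed exchange and fixed $T$, this keeps $\varepsilon$ bounded away from zero, however large $n$ is.
\end{remark}

\subsection{The least gain from reneging}

An \emph{agreement} is a pair $(p_1^*,p_2^*)\in(0,1]^2$ such that
\[
u_j^*=G_j(p_i^*)-\ell_j(p_j^*)>0,\qquad j=1,2 .
\]
These are the points that \cite{bsp} sustains by indefinite repetition among sufficiently patient agents. Let $\varepsilon^*(n,T)$ be the infimum of those $\varepsilon$ for which some $\varepsilon$-subgame perfect equilibrium has exactly the levels $p_j^*$ and the leakages $\ell_j(p_j^*)$. By Lemma~\ref{lem:ic}, $\varepsilon^*(n,1)=\max_j\ell_j(p_j^*)$.

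The value to agent $i$ of a withheld share $w$ of agent $j$'s data is
\[
F_j(w)=G_i(p_j^*)-G_i((1-w)p_j^*).
\]
This function increases strictly from $0$ to $G_i(p_j^*)>\ell_i(p_i^*)$. So there is a unique $w_j^*\in(0,1)$ with $F_j(w_j^*)=\ell_i(p_i^*)$. Put $v_j=v(\gamma p_j^*)$ and, for $t\geq2$,
\begin{equation}\label{eq:const}
c_{j,2}=\sqrt{v_j}\,\Psi(w_j^*),\qquad
c_{j,t+1}=\frac{\sqrt{v_j}\;c_{i,t}}{F_j'(0)\sqrt{t-1}},
\end{equation}
\[
e_t=n^{-(t-1)/2}(\log n)^{-(t-2)/2}.
\]

\begin{theorem}\label{th:main}
For every agreement and every fixed $T\geq2$, the game $\mathcal G(n,T)$ has
\[
\varepsilon^*(n,T)\sim\max\{c_{1,T},c_{2,T}\}\,e_T .
\]
This value is asymptotically attained by exchanging decoy lists in the first round and successive bits of the keys in the later rounds. In these equilibria, no departure before the last round is profitable.
\end{theorem}

The proof is given in Appendix~\ref{app:main}. In the first round, each agent pays nearly its whole leakage, because that is the only way to obtain the other's key. In each intermediate round, it pays a much smaller cost, because the remaining bits of the other's key may turn out to be needed. Only the last bits go unrewarded.

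For the whole batch, the gain $n\varepsilon^*$ has order $n$, $\sqrt n$ and $1/\sqrt{\log n}$ for $T=1,2,3$. It is positive, in line with the impossibility of exact finite-horizon cooperation in \cite{bsp}. It also measures the subsidy that exact cooperation requires.

\begin{corollary}
Suppose that a moderator pays each agent an amount in $[0,\varepsilon]$ that depends on the path of play. The infimum of those $\varepsilon$ for which the agreement can be made an exact subgame perfect outcome is $\varepsilon^*(n,T)$.
\end{corollary}

\begin{proof}
An exact equilibrium with such payments is an $\varepsilon$-equilibrium without them. Conversely, take the strategies of Lemma~\ref{lem:ic} and pay $\varepsilon$ to both agents if nobody departs from the path.
\end{proof}

The order $e_T$ does not come from insisting on the boundary of the distortion-leakage region.

\begin{theorem}\label{th:order}
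Fix $T\geq2$ and $\beta>0$. There is $c>0$ such that, for all large $n$, every $\varepsilon$-Nash equilibrium of $\mathcal G(n,T)$ with $p_{1,T}+p_{2,T}\geq\beta$ has $\varepsilon\geq c\,e_T$.
\end{theorem}

\begin{proof}
We may assume $\varepsilon\leq e_T$. Put $\lambda_t=\sum_j\lambda_{j,t}$ and $d_t=\sum_j(p_{j,T}-p_{j,t})$. The functions $G_j$ are Lipschitz, so \eqref{eq:ic} gives $\lambda_t\leq2\varepsilon+Cd_t$.

By Theorem~\ref{th:dl}, $\lambda_1\geq c$, and hence $d_1\geq c$. The first bound of Theorem~\ref{th:any} gives $\lambda_2\geq ce_2$. Suppose that $2\leq t<T$ and $\lambda_t\geq ce_t$. Since $\varepsilon=o(e_t)$, we get $d_t\geq ce_t$. The second bound, with $A=T$, gives $\lambda_{t+1}\geq ce_{t+1}$. Finally $d_T=0$, so $2\varepsilon\geq\lambda_T\geq ce_T$.
\end{proof}

\subsection{Walking away after seeing the data}

In $\mathcal G(n,T)$, any change of encoder is observed, even if it matters only for some values of the data. Consider instead a two-round protocol in which an agent can deviate only by falling silent. It may do so on the basis of everything it knows, and the other agent sees only the silence that actually occurs. A compliant agent sends its list, and then sends its key if it has received a list.

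\begin{proposition}\label{prop:walk}
For every agreement, the margins of the two lists can be chosen so that the largest per-sample gain from walking away tends to zero as $n\to\infty$.
\end{proposition}

The proof is given in Appendix~\ref{app:walk}. We do not claim the rates of Theorem~\ref{th:main} for this variant.

\subsection{Numerical results}

We take the network parameters $\alpha_1=0.9$, $\alpha_2=0.5$ and $\sigma_1^2=\sigma_2^2=0.1$ of \cite{bsp}, with $q_1=q_2=5$. Then $\gamma\approx3.169$, $a_1=a_2\approx0.621$, $b_1\approx0.352$ and $b_2\approx0.158$.

The agreement $p_1^*=p_2^*=1/2$ has payoffs of about $(0.298,0.020)$. The trigger strategies of \cite{bsp} sustain it only if agent~2 has a discount factor of at least about $0.90$. For a single batch, we obtain $w_1^*\approx0.90$, $w_2^*\approx0.36$ and $v_1=v_2\approx0.425$. The leading terms of the total gain from reneging, in nats, are as follows.
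\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c}
Rounds $T$ & Leading term of $n\varepsilon^*(n,T)$\\\hline
1 & $0.186\,n$\\
2 & $0.86\sqrt n$\\
3 & $1.06/\sqrt{\log n}$\\
4 & $2.27/(\sqrt n\log n)$
\end{tabular}
\end{center}
Agent~1 must withhold the larger share, because agent~2 barely profits from the agreement.

\section{Concluding Remarks}\label{sec:end}

The distortion-leakage tradeoff fixes the total cost of sharing, but it places little restriction on when that cost is paid. When encoders are observed, paying first makes every strictly beneficial agreement an approximate equilibrium of a single exchange, with no loss of fidelity or privacy.

The effect depends on the pair of metrics used in competitive privacy. Suppose that leakage were measured, like fidelity, by the logarithmic reduction in the receiver's mean-squared error about the sender's state. Every message would then cost $\ell_j(p)$, and Remark~\ref{rem:install} would apply to all protocols.

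Two questions remain. Our lower bounds do not cover encoders that use the content of received messages, which might allow cheaper keys. Our equilibria also assume that an agent knows whether a list was formed correctly, and we have not determined the cost of checking this from the data.

\appendices

\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}

A message with the stated properties has the same level and leakage as $U$, so it is efficient.

Conversely, write $X_j=\theta Y+\theta'Y_i+W$, where $W$ has i.i.d.\ Gaussian entries and is independent of $(Y_1,Y_2,M)$. Here $\theta\neq0$ because $a_j>0$. Let $\hat Y=\E[Y|M,Y_i]$. The error in estimating $X_j$ is $\theta(Y-\hat Y)+W$, and its power per sample is $(1-a_jp)\Var(X_j|Y_i)$. The inequality $\Lambda\geq\ell_j(p)$ is the maximum-entropy bound for this error. Equality forces the error to be i.i.d.\ Gaussian and independent of $(M,Y_i)$.

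Divide its conditional characteristic function by that of $W$. This shows that, given $(M,Y_i)$, the vector $Y$ is Gaussian with covariance $\frac{1-p}{1+\gamma}I$. By Bayes' rule, the law of $Y$ given $M$ alone is obtained by multiplying by $\exp(\|S_\gamma-\sqrt\gamma\,y\|^2/2)$ and normalizing. It is therefore Gaussian with covariance $\tau I$, where $\tau=(1-p)/(1+\gamma p)$. For $p=1$, both laws are point masses.

Thus $Y$ equals $\E[Y|M]$ plus $\mathcal N(0,\tau I)$ noise independent of $M$. Dividing characteristic functions again gives $\E[Y|M]\sim\mathcal N(0,(1-\tau)I)$. Take $U=\E[Y|M]/\sqrt{1-\tau}$. \hfill$\square$

\section{Proof of Theorem \ref{th:key}}\label{app:key}

Write $v=v(s)$ with $s=\gamma p$. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$.

We use Cram\'er's theorem in the following form \cite[Ch.~VIII]{petrov}. Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with mean $0$, variance $1$ and $\E e^{c|\xi_1|}\leq C$. Then $\Prob(\sum_k\xi_k>z\sqrt n)\sim Q(z)$, uniformly over such laws and over $|z|\leq2\log n$.

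Let $(M,K)$ be efficient, and let $U$ be given by Lemma~\ref{lem:rigid}. Define
\[
m(x)=\tfrac{1+s}{n}\mmse(U|M,\sqrt x\,U+N).
\]
The estimate $\E[Y|M,K,Y_i]$ is linear in $(U,Y_i)$. By orthogonality, $d$ is a fixed multiple of $\mmse(U|M,Y_i)$. Comparison with a constant $M$ shows that the withheld share equals $m(s)$.

The pair $(X_j,Y_i)$ is equivalent to an observation of $U$ at some fixed signal-to-noise ratio $s'>s$. Repeating the derivation of \eqref{eq:area} with $U$ in place of $Y$ gives
\begin{equation}\label{eq:areaU}
\lambda=\frac1{2(1+s)}\int_s^{s'}m(x)\,dx .
\end{equation}

\subsection{Achievability}

\begin{lemma}\label{lem:list}
Uniformly over $-C\leq z\leq C\sqrt{\log n}$, the decoy list $M$ with margin $z$ withholds a share of at least $(1-o(1))Q(z)$, and
\[
H(J|M,Y_i)\leq(1+o(1))\sqrt{nv}\,\Psi(Q(z)).
\]
\end{lemma}

Since $n\lambda\leq H(J|M,Y_i)$, achievability follows by choosing $Q(z)=(1+o(1))w_n$, large enough that the share is at least $w_n$.

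\begin{proof}
Replace $Y_i$ by $S=\sqrt s\,U+N$. Put $L=2^{k(z)}$ and $\kappa=n^{1/4}$, and write $f$ for densities. Given $R$, the entries $U^{(1)},\dots,U^{(L)}$ are i.i.d.\ and $J$ is independent of them. The posterior probability of position $l$ is thus $e^{\imath_l}/\Gamma$, where
\[
\imath_l=\log\frac{f(S|U=U^{(l)})}{f(S|R)},\qquad\Gamma=\sum_le^{\imath_l}.
\]

Let $\Omega$ be the event that $\|U\|^2\leq2n$ and that both $\Prob(R)$ and $\Prob(R|S)$, evaluated at the realized $R$, are at least $e^{-\kappa}$. This event depends only on $(U,S)$. Its complement is negligible, because $R$ takes at most $2n+1$ values. On $\Omega$ we have $|\log(f(S|R)/f(S))|\leq\kappa$. A direct calculation gives
\[
\log\frac{f(S|U)}{f(S)}=\frac n2\log(1+s)+\frac{s(\|U\|^2-n)}{2(1+s)}-\sqrt{nv}\,\Xi,
\]
where
\[
\Xi=\frac1{\sqrt{nv}}\sum_{k=1}^n\frac{s(N_k^2-1)-2\sqrt s\,U_kN_k}{2(1+s)}
\]
is a standardized i.i.d.\ sum. Consequently, on $\Omega$,
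\begin{equation}\label{eq:margin}
\log L-\imath_J=\sqrt{nv}\,(\Xi-z)+O(\kappa).
\end{equation}

\emph{Equivocation.} We have $H(J|M,S)=\E\log(\Gamma e^{-\imath_J})$. The integrand has second moment $O(n^2)$, because $\log L=O(n)$. So the complement of $\Omega$ contributes a negligible amount.

For $l\neq J$, we have $\E[e^{\imath_l}|U,S,J]=1$. By Jensen's inequality, $\Omega$ contributes at most $\E[1_\Omega\log(1+Le^{-\imath_J})]$. Now use \eqref{eq:margin} and $\log(1+e^y)\leq(y+\kappa+1)_++e^{-\kappa}$. Up to negligible terms,
\[
H(J|M,S)\leq\sqrt{nv}\int_{z-Cn^{-1/4}}^\infty\Prob(\Xi>y)\,dy .
\]
Cram\'er's theorem applies for $y\leq\log n$. The rest of the integral is negligible by Bernstein's inequality. This proves the entropy bound.

\emph{Withheld share.} Draw $J'$ from the posterior, independently of $J$ given $(M,S)$. Then
\begin{equation}\label{eq:replica}
\mmse(U|M,S)=\tfrac12\E\|U-U^{(J')}\|^2 .
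\end{equation}
The ratio $\Gamma/L=f(S|M)/f(S|R)$ is a likelihood ratio, so $\Prob(\Gamma<Le^{-\kappa})\leq e^{-\kappa}$. If $\Gamma\geq Le^{-\kappa}$ and $\imath_J\leq\log L-2\kappa$, the true position has posterior probability at most $e^{-\kappa}$. By \eqref{eq:margin} and Cram\'er's theorem,
\[
\Prob(J'\neq J)\geq(1-o(1))Q(z).
\]

Call two vectors \emph{close} if their squared distance is less than $2n(1-n^{-1/4})/(1+s)$. Consider the event that $\Omega$ holds, $\Gamma\geq Le^{-\kappa}$, $J'\neq J$, and $U^{(J')}$ is close to $U$. Its probability is at most
\[
e^\kappa\,\E\Big[\frac{1_\Omega}L\sum_{l\neq J}e^{\imath_l}1\{U^{(l)}\text{ is close to }U\}\Big].
\]
The weight $e^{\imath_l}$ turns the law of a decoy into the law of $U$ given $(R,S)$. On $\Omega$, this law is at most $e^\kappa$ times the law of $U$ given $S$. Two independent draws from the latter differ by a $\mathcal N(0,\frac2{1+s}I)$ vector, so they are close with probability at most $e^{-\sqrt n/4}$.

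The displayed quantity is therefore at most $e^{2\kappa-\sqrt n/4}$, which is negligible. So $U^{(J')}$ fails to be close to $U$ with probability at least $(1-o(1))Q(z)$. Equation \eqref{eq:replica} gives $m(s)\geq(1-o(1))Q(z)$.
\end{proof}

\subsection{Converse}

Assume that $m(s)\geq w_n$. We bound $m$ from below just to the right of $s$ by a change of measure. Fix $A\geq1$. For $0<\delta\leq A$, put
\[
\eta=\delta\sqrt{\frac{s+2}{2ns}},\quad x_\delta=s(1+\eta)^2,\quad g=1+\frac{s\eta}{s+2}.
\]
Changing variables in \eqref{eq:areaU} gives, for large $n$,
\begin{equation}\label{eq:window}
\lambda\geq\sqrt{v/n}\int_0^Am(x_\delta)\,d\delta .
\end{equation}

Consider two laws of $(U,M,S)$ with the same marginal for $(U,M)$. Under $P$, let $S=g(\sqrt s\,U+N)$. Under $P'$, let $S=\sqrt{x_\delta}\,U+N$. The log-likelihood ratio $\mathcal L=\log(dP/dP')$ is a sum of $n$ i.i.d.\ terms. Under either law, each term is a quadratic polynomial in $(U_k,N_k)$, equal to
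\[
\frac\eta{s+2}\big[s(N_k^2-1)-2\sqrt s\,U_kN_k\big]
\]
up to coefficients of size $O(\eta^2)$. Its variance is $(1+O(\eta))\delta^2/n$. By the formula for Gaussian relative entropy, its mean is $\pm(1+O(\eta))\delta^2/(2n)$, with the plus sign under $P$. Cram\'er's theorem gives, uniformly in $\delta$ and in $|z|\leq\log n$,
\begin{align*}
P(\mathcal L>\delta^2/2+\delta z)&\sim Q(z),\\
P'(\mathcal L>\delta^2/2+\delta z)&\sim Q(z+\delta).
\end{align*}
Let $\phi$ be any function of $(U,M,S)$ with values in $[0,1]$, and let $n^{-C}\leq\beta\leq1-c$. The Neyman--Pearson lemma now yields
\begin{equation}\label{eq:np}
\E_P\phi\geq\beta\ \Rightarrow\ \E_{P'}\phi\geq(1-o(1))Q(Q^{-1}(\beta)+\delta).
\end{equation}

Let $\hat U=\E_{P'}[U|M,S]$, and let $\tilde U$ be its projection onto the ball of radius $2\sqrt n$. Define
\[
\mathcal E=\tfrac{1+s}n\|U-\tilde U\|^2\,1\{\|U\|\leq2\sqrt n\}.
\]
Then $\mathcal E\leq C_0=16(1+s)$. Projection does not increase the distance to points of the ball, so $\E_{P'}\mathcal E\leq m(x_\delta)$. Under $P$, the vector $S$ is an observation at signal-to-noise ratio $s$. Hence $\E_P\mathcal E$ is at least $m(s)$ minus a negligible term, and so at least $(1-o(1))w_n$.

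\paragraph{If $w_n\to0$} Apply \eqref{eq:np} to $\mathcal E/C_0$, with $\beta=(1-o(1))w_n/C_0$ and $A=1$. Here $z=Q^{-1}(\beta)\sim\sqrt{2\log(1/w_n)}$, and $\int_0^1Q(z+\delta)\,d\delta\sim\beta/z$. The integral in \eqref{eq:window} is thus at least $(1-o(1))w_n/z$. By \eqref{eq:psi}, this is $(1-o(1))\Psi(w_n)$.

\paragraph{If $w_n\to w\in(0,1)$} We first show that the bound $C_0$ can be replaced by $1$. Let $\Sigma$ be the covariance matrix of $U$ given $(M,S)$ under $P'$. The derivative of the MMSE with respect to the signal-to-noise ratio is $-\E_{P'}\tr\Sigma^2$ \cite{pp}. The MMSE lies in $[0,n]$, so
\[
\int_0^A\E_{P'}\tr\Sigma^2\,d\delta\leq Cn^{3/2}.
\]
Hence $\E_{P'}\tr\Sigma^2\leq n^{7/4}$ outside a set of $\delta$ of measure $O(n^{-1/4})$. The following estimates are uniform over the remaining $\delta$.

Put $W=U-\E_{P'}[U|S]$ and $\hat W=\hat U-\E_{P'}[U|S]$. Then
\[
\|U-\hat U\|^2\leq\|W\|^2+2|\langle U-\hat U,\hat W\rangle| .
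\]
Under $P'$, the quantity $(1+s)\|W\|^2/n$ tends to $1$ in probability. Moreover,
\begin{align*}
\E_{P'}|\langle U-\hat U,\hat W\rangle|&\leq\E_{P'}(\hat W^{\mathsf T}\Sigma\hat W)^{1/2}\\
&\leq\sqrt n\,(\E_{P'}\tr\Sigma^2)^{1/4}=o(n).
\end{align*}
So $(\mathcal E-1)_+\to0$ in $P'$-probability. Applying \eqref{eq:np} to indicators shows that the same holds in $P$-probability. Since $\mathcal E$ is bounded, $\E_P\min\{\mathcal E,1\}\geq w-o(1)$.

Now \eqref{eq:np}, applied to $\min\{\mathcal E,1\}$, gives
\[
m(x_\delta)\geq Q(Q^{-1}(w)+\delta)-o(1).
\]
Insert this in \eqref{eq:window}, let $n\to\infty$, and then let $A\to\infty$. We obtain $\liminf\sqrt{n/v}\,\lambda\geq\Psi(w)$. \hfill$\square$

\section{Proof of Theorem \ref{th:any}}\label{app:any}

\paragraph{First bound} Write the observation at signal-to-noise ratio $x$ as $Y+N/\sqrt x$. Let $\gamma\leq x\leq\gamma+c/\sqrt n$, and use at ratio $\gamma$ the estimator that is optimal at ratio $x$. At ratio $x$, its squared error has $L^2$ norm $O(n)$, by Jensen's inequality. The likelihood ratio of the two noise laws differs from $1$ by $O(\sqrt n(x-\gamma))$ in $L^2$. By the Cauchy--Schwarz inequality,
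\[
\mmse(Y|M,S_\gamma)\leq\mmse(Y|M,S_x)+Cn^{3/2}(x-\gamma).
\]
Since $\mmse(Y|M,K,S_x)$ is non-increasing in $x$,
\[
\Delta(x)\geq\frac{nd}{1+\gamma}-Cn^{3/2}(x-\gamma).
\]
Integrate \eqref{eq:area} over $[\gamma,\gamma+cd/\sqrt n]$, with $c$ small. This gives $\lambda\geq cd^2/\sqrt n$.

\paragraph{Second bound} Let $B=Y+N'/\sqrt{\gamma'}$ and $B_u=B+\sqrt u\,N$, with independent standard noises. For $u_0=1/\gamma-1/\gamma'$, the vector $S=B_{u_0}$ is equivalent to $Y_i$. As in \eqref{eq:area},
\[
h(u):=I(K;B|M,B_u)=\frac12\int_{1/(u+1/\gamma')}^{\gamma'}\Delta(x)\,dx .
\]
Thus $h(u_0)=n\lambda$ and $h'(u_0)=\gamma^2nd/(2(1+\gamma))$.

Let $\Phi(M,B,S)\geq0$ be the relative entropy of $P_{K|M,B}$ with respect to $P_{K|M,S}$. The true conditional law of $K$ minimizes expected relative entropy. Therefore $h(u)\leq\E\Phi(M,B,B_u)$ for every $u>0$, with equality at $u_0$.

We claim that $\|\Phi\|_2=O(n)$. Indeed, $\Phi=\E[\imath|M,B,S]$, where
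\[
\imath=\log\frac{f(B|M,K,S)}{f(B|M,S)} .
\]
Given $(Y,S)$, the vector $B$ is Gaussian with a fixed positive variance per sample, and it is independent of $(M,K)$. Hence $f(B|M,K,S)\leq e^{Cn}$, and
\[
\imath\leq Cn-\log f(B|S)+\log\frac{f(B|S)}{f(B|M,S)} .
\]
The second term is $O(n)$ plus half of a $\chi^2_n$ variable. The third exceeds $y$ with probability at most $e^{-y}$. So $\|\imath_+\|_2=O(n)$, which proves the claim.

The likelihood ratio of $\mathcal N(0,uI)$ to $\mathcal N(0,u_0I)$ is differentiable in $L^2$ at $u_0$, with derivative $(\|N\|^2-n)/(2u_0)$. It follows that
\[
h'(u_0)\leq\E[\Phi\,(\|N\|^2-n)]/(2u_0).
\]
Choose $C$ so that $\|N\|^2-n$ exceeds $C\sqrt{n\log n}$ with probability at most $n^{-4A-8}$. Splitting on this event and using H\"older's inequality, the expectation is at most
\[
C\sqrt{n\log n}\;n\lambda+\|\Phi\|_2\,\big\|\|N\|^2-n\big\|_4\,n^{-A-2}.
\]
The last term is $O(n^{-A-1/2})$. Substituting the value of $h'(u_0)$ proves the bound. \hfill$\square$

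\section{Proof of Theorem \ref{th:main}}\label{app:main}

On a path that realizes the agreement, both complete strings are efficient. Let $w_{j,t}=1-p_{j,t}/p_j^*$. The conditions \eqref{eq:ic} read
\begin{equation}\label{eq:chain}
\lambda_{i,t}\leq\varepsilon+F_j(w_{j,t}),
\end{equation}
with $\lambda_{i,1}=\ell_i(p_i^*)$ and $w_{j,T}=0$. Theorem~\ref{th:key}, with $M$ the first $t$ messages and $K$ the rest, links $w_{j,t}$ to $\lambda_{j,t+1}$.

Both directions use one calculation. If $t\geq2$ and $F_j(w_n)\sim c_{i,t}e_t$, then $w_n\sim c_{i,t}e_t/F_j'(0)$ and $2\log(1/w_n)\sim(t-1)\log n$. By \eqref{eq:psi} and \eqref{eq:const},
\begin{equation}\label{eq:step}
\sqrt{v_j/n}\;\Psi(w_n)\sim c_{j,t+1}e_{t+1}.
\end{equation}

\paragraph{Lower bound} It suffices to consider sequences of equilibria with $\varepsilon=O(e_T)$. Condition \eqref{eq:chain} for $t=1$ gives $w_{j,1}\geq w_j^*-o(1)$. By Theorem~\ref{th:key}, $\lambda_{j,2}\geq(1-o(1))c_{j,2}e_2$ for both $j$.

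Suppose that $2\leq t<T$ and $\lambda_{i,t}\geq(1-o(1))c_{i,t}e_t$. Since $\varepsilon=o(e_t)$, condition \eqref{eq:chain} gives $F_j(w_{j,t})\geq(1-o(1))c_{i,t}e_t$. Theorem~\ref{th:key} and \eqref{eq:step} then give
\[
\lambda_{j,t+1}\geq(1-o(1))c_{j,t+1}e_{t+1}.
\]
Finally, \eqref{eq:chain} for $t=T$ gives $\varepsilon\geq\max_j\lambda_{j,T}$.

\paragraph{Upper bound} Take margins $z_{j,1}\leq\dots\leq z_{j,T-1}$. In round~1, agent $j$ sends the decoy list of level $p_j^*$ with margin $z_{j,1}$. In round $t$, for $1<t<T$, it sends the next $k(z_{j,t-1})-k(z_{j,t})$ bits of its key. In round $T$ it sends the remaining bits. This path realizes the agreement exactly.

After round $t<T$, the entries consistent with the bits sent form a decoy list with margin $z_{j,t}$. Given $R$, those bits and the discarded entries are independent of this sublist, the position within it, the states and the measurements. So $w_{j,t}$ and $\lambda_{j,t+1}$ are those of a single list with margin $z_{j,t}$.

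We choose the margins in order of $t$, using Lemma~\ref{lem:list}. First choose $z_{j,1}\to Q^{-1}(w_j^*)$ so that $w_{j,1}\geq w_j^*$. Then $F_j(w_{j,1})\geq\lambda_{i,1}$ and $\lambda_{j,2}\leq(1+o(1))c_{j,2}e_2$.

Now let $2\leq t<T$, and suppose that $\lambda_{i,t}\leq\bar\lambda_{i,t}$ with $\bar\lambda_{i,t}\sim c_{i,t}e_t$. Put $w_n=F_j^{-1}(\bar\lambda_{i,t})$. Choose $z_{j,t}$ with $Q(z_{j,t})\sim w_n$ and $w_{j,t}\geq w_n$. Then $F_j(w_{j,t})\geq\lambda_{i,t}$, and \eqref{eq:step} gives
\[
\lambda_{j,t+1}\leq(1+o(1))c_{j,t+1}e_{t+1}.
\]

The first margin is bounded, and $z_{j,t}\sim\sqrt{(t-1)\log n}$ for $t\geq2$. So the margins increase with $t$ for large $n$, as required. Condition \eqref{eq:chain} holds with $\varepsilon=0$ for every $t<T$, and with $\varepsilon=\max_j\lambda_{j,T}$ for $t=T$. Lemma~\ref{lem:ic} completes the proof. \hfill$\square$

\section{Proof of Proposition \ref{prop:walk}}\label{app:walk}

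Fix $\eta\in(0,1)$. By Lemma~\ref{lem:list}, we can choose lists that withhold shares of at least $1-\eta$ and have $H(J|M,Y_i)=O(\sqrt n)$. Let $\Omega$ be the event that the deviating agent $j$ sends its list. This event depends only on $Y_j$ and the agent's seed. Put $\omega=\Prob(\Omega)$.

Let $(M',J')$ equal the list and its key on $\Omega$, and a silence symbol otherwise. Then $H(J'|M',Y_i)\leq H(J|M,Y_i)$. To bound the mutual information from below, predict $X_j$ with the density $f(\cdot|U,Y_i)$ on $\Omega$ and with $f(\cdot|Y_i)$ otherwise. This gives
\begin{align*}
I(X_j;M',J'|Y_i)&\geq\E\Big[1_\Omega\log\frac{f(X_j|U,Y_i)}{f(X_j|Y_i)}\Big]\\
&\geq n\omega\ell_j(p_j^*)-O(\sqrt n),
\end{align*}
because the logarithm is an i.i.d.\ sum with variance $O(n)$. Removing $J'$ loses at most $O(\sqrt n)$. Whatever it does in round~2, the agent therefore leaks at least $\omega\ell_j(p_j^*)-O(n^{-1/2})$ per sample.

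Agent $j$ learns the other's description on $\Omega$ and only the other's list otherwise. The change that this description makes to its estimate of $Y_i$ is a Gaussian innovation, independent of $Y_j$ and of its seed. So $\Omega$ contributes $\omega p_i^*$ to the level it receives. The complement contributes at most $\eta p_i^*$.

The function $G_j$ is convex and Lipschitz, and $G_j(0)=0$. The deviator's payoff is therefore at most
\[
\omega u_j^*+C\eta+O(n^{-1/2})\leq u_j^*+C\eta+O(n^{-1/2}),
\]
with $C$ independent of $\eta$. Let $\eta\to0$ sufficiently slowly as $n\to\infty$. \hfill$\square$

\end{document}
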